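# A Short Proof of a PAC-Bayes Bound for Randomized Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the PAC-Bayes bound of London, Huang, Taskar and Getoor for collectively stable predictors. The bound rests on a concentration inequality for dependent variables, which is usually derived from a linear programming inequality or a maximal coupling of random sequences. We replace these with one telescoping sum, obtained by minimizing a function over its coordinates in turn. A known Gaussian averaging step then finishes the proof without a union bound, and reduces the complexity term by a factor of $\sqrt3$.

## 1 Introduction

A structured example, such as a labeled image or network, contains many dependent prediction problems. When the dependence is weak and the predictor is stable, one large example should be as informative as many small ones. London et al. [14] made this precise for randomized predictors, in the PAC-Bayes framework of McAllester [16]. For $m$ examples of size $n$, their complexity term scales as $1/\sqrt{mn}$. In this paper, we prove their theorem, including the concentration inequality behind it, in about a page.

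The original argument has two substantial parts. The first is an inequality adapted from Kontorovich and Ramanan [11], which is quoted without proof. The second tunes a free parameter for all posteriors at once, using an infinite grid and a union bound in the manner of Seldin et al. [18].

A shortcut for the second part is known: one bounds an exponential moment of the *squared* generalization gap [19, Theorem 2.6]. Hellström and Durisi [6] do this for independent data, and Zitouni et al. [20] do it for Markov chains, citing a coupling-based concentration inequality. We borrow this step, and it accounts for our smaller constant.

Our contribution concerns the first part, whose difficulty lies in comparing the means of a Lipschitz function under two dependent distributions. Kontorovich and Ramanan bound the value of a linear program on finite alphabets, then pass to countable ones. Kontorovich [9] shortened the finite case to two inductions. Other treatments [1, 10, 12] use couplings. To reach total variation coefficients, these need a coupling that is optimal for all suffixes simultaneously, as constructed by Goldstein [4] or Fiebig [3]. Mirmominov and Wiesel [17] give a version for uncountable spaces with different mixing coefficients.

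The argument closest to ours is that of Havet et al. [5, Lemma 1], for Markov chains. They telescope a function by setting its coordinates, one at a time, to a fixed point. This loses a factor of 2, and they point to maximal coupling as a way to remove it. We observe that *minimizing* over each coordinate removes it too, because every term of the sum becomes nonnegative. Infima over nested cylinder sets are an old approximation device, and the resulting sum resembles the formula for transport distance on a tree [15]. We have not seen them used to prove this concentration inequality.

## 2 Preliminaries

We use the setting of [14]. An example is a random vector $\mathbf Z=(Z_1,\dots,Z_n)$ with law $\mathbb P$, where $Z_i=(X_i,Y_i)\in\mathcal Z\triangleq\mathcal X\times\mathcal Y$. The training set $\hat{\mathbf Z}$ consists of $m$ independent copies $\mathbf Z^{(1)},\dots,\mathbf Z^{(m)}$. We write $z_{i:j}$ for $(z_i,\dots,z_j)$.

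Let $\mathcal H$ be a class of hypotheses $h:\mathcal X^n\to\hat{\mathcal Y}^n$, and let $\ell:\mathcal Y\times\hat{\mathcal Y}\to\mathbb R_+$ be a loss. Define

$$L(h,\mathbf z)\triangleq\frac1n\sum_{i=1}^n\ell(y_i,h_i(\mathbf x)),\qquad L(h,\hat{\mathbf Z})\triangleq\frac1m\sum_{l=1}^mL(h,\mathbf Z^{(l)}),\qquad \overline L(h)\triangleq\mathbb E[L(h,\mathbf Z)].$$

A prior $\mathbb H$ on $\mathcal H$ is fixed in advance, while a posterior $\hat{\mathbb H}$ may depend on the data. Averaging over $h\sim\hat{\mathbb H}$ gives $L(\hat{\mathbb H},\hat{\mathbf Z})$ and $\overline L(\hat{\mathbb H})$.

Measurability is left implicit in [14], and we adopt the usual conventions. The map $(h,\mathbf z)\mapsto L(h,\mathbf z)$ is measurable, and $\mathcal Z$ is standard Borel, so that the conditional laws below exist. This covers the countable spaces of [11] and all Borel subsets of Euclidean or Polish spaces.

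**Definition 1.** The loss $\ell$ is *$(M,\lambda)$-admissible* if, for all $y,y'\in\mathcal Y$ and $\hat y,\hat y'\in\hat{\mathcal Y}$,

$$|\ell(y,\hat y)-\ell(y',\hat y)|\le M\qquad\text{and}\qquad|\ell(y,\hat y)-\ell(y,\hat y')|\le\lambda\|\hat y-\hat y'\|_1 .$$

### 2.1 Collective Stability

Collective stability limits the total effect of one input on all $n$ predictions.

**Definition 2.** The class $\mathcal H$ has *uniform collective stability* $\beta$ if $\sum_{i}\|h_i(\mathbf x)-h_i(\mathbf x')\|_1\le\beta$ whenever $h\in\mathcal H$ and $\mathbf x,\mathbf x'$ differ in at most one coordinate.

Call a real function of finitely many coordinates *$c$-Lipschitz* if changing one coordinate changes its value by at most $c$. Such a function is bounded. The next fact is from [13], and we include its proof.

**Lemma 1.** *If $\ell$ is $(M,\lambda)$-admissible and $\mathcal H$ has uniform collective stability $\beta$, then $L(h,\cdot)$ is $\frac{M+\lambda\beta}{n}$-Lipschitz on $\mathcal Z^n$ for every $h\in\mathcal H$.*

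*Proof.* Suppose $\mathbf z,\mathbf z'$ differ only in coordinate $k$. Replacing $y_k$ by $y_k'$ changes one term of $nL(h,\mathbf z)$, by at most $M$. Then replacing $\mathbf x$ by $\mathbf x'$ changes the sum by at most $\lambda\sum_i\|h_i(\mathbf x)-h_i(\mathbf x')\|_1\le\lambda\beta$. ∎

### 2.2 Statistical Tools

Dependence is measured by the mixing coefficients of [11, 13]. Let $\|\mu-\nu\|_{\rm TV}\triangleq\sup_A|\mu(A)-\nu(A)|$.

**Definition 3.** Given a permutation $\pi$, put $W_i\triangleq Z_{\pi(i)}$. The *dependency matrix* $\mathbf\Theta_n^\pi$ is upper triangular, with $\theta^\pi_{i,i}\triangleq1$ and, for $i<j$,

$$\theta^\pi_{i,j}\triangleq\sup_{\mathbf w\in\mathcal Z^{i-1},\ a,b\in\mathcal Z}\big\|\mathbb P\big(W_{j:n}\in\cdot\mid W_{1:i}=(\mathbf w,a)\big)-\mathbb P\big(W_{j:n}\in\cdot\mid W_{1:i}=(\mathbf w,b)\big)\big\|_{\rm TV}.$$

Its largest row sum is denoted $\|\mathbf\Theta_n^\pi\|_\infty$.

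Our proof uses these coefficients only almost surely, so any null set of prefixes may be omitted from the supremum. In the discrete case, for instance, one may keep only the prefixes of positive probability.

## 3 PAC-Bayes Bounds

We now state the bound, which is proved in Appendix A.

**Theorem 1.** *Let $\ell$ be $(M,\lambda)$-admissible and let $\mathcal H$ have uniform collective stability $\beta$. Choose $m,n\ge1$, $\delta\in(0,1)$, a permutation $\pi$ and a prior $\mathbb H$. With probability at least $1-\delta$ over $\hat{\mathbf Z}$, every posterior $\hat{\mathbb H}$ satisfies*

$$\overline L(\hat{\mathbb H})\le L(\hat{\mathbb H},\hat{\mathbf Z})+\|\mathbf\Theta_n^\pi\|_\infty(M+\lambda\beta)\sqrt{\frac{2\,\mathrm{KL}(\hat{\mathbb H}\|\mathbb H)+2\ln\frac2\delta}{3mn}}.\tag{1}$$

*On the same event, the inequality holds with $\overline L(\hat{\mathbb H})$ and $L(\hat{\mathbb H},\hat{\mathbf Z})$ exchanged.*

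Theorem 1 of [14] is Equation 1 with $mn$ in place of $3mn$, so it follows at once.

The idea of the proof is that a $c$-Lipschitz function is a constant plus a sum of terms, the $j$th of which depends only on the coordinates from $j$ onward and takes values in $[0,c]$. The coefficient $\theta^\pi_{i,j}$ controls exactly such functions. The nonnegativity matters here. Telescoping at a fixed point, as in [5], gives terms in $[-c,c]$. The resulting factor of 2 exceeds the $\sqrt3$ saved in Equation 1, so that substitution would not recover the constant of [14].

## 4 Application to Perturbation Methods

The theorem applies to the same perturbation models as the original bound. Suppose the hypotheses are indexed by $d$ tied weights in $[-R,R]^d$ and have uniform collective stability $\beta$. Templated models with strongly convex inference are the motivating example [13, 14].

Take the prior to be uniform on this cube. Let the predictor perturb its learned weights uniformly over a subcube of side $2r$ before running inference. Then $\mathrm{KL}(\hat{\mathbb H}\|\mathbb H)=d\ln(R/r)$, so with probability at least $1-\delta$,

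$$\overline L(\hat{\mathbb H})\le L(\hat{\mathbb H},\hat{\mathbf Z})+\|\mathbf\Theta_n^\pi\|_\infty(M+\lambda\beta)\sqrt{\frac{2d\ln\frac Rr+2\ln\frac2\delta}{3mn}}.$$

Both the center and the size of the subcube may be chosen from the data. If the other quantities in the last term stay bounded as $n$ grows, that term vanishes even for $m=1$.

## A Proof of Theorem 1

We start with the comparison of means. For finite alphabets, this is the linear programming inequality of [9, 11], applied to a difference of probability measures.

**Lemma 2.** *Let $f:\mathcal Z^k\to\mathbb R$ be measurable and $c$-Lipschitz. Let $\mu,\nu$ be probability measures on $\mathcal Z^k$, with marginals $\mu_j,\nu_j$ on coordinates $j,\dots,k$. Then*

$$|\mathbb E_\mu f-\mathbb E_\nu f|\le c\sum_{j=1}^k\|\mu_j-\nu_j\|_{\rm TV}.$$

*Proof.* For $j=1,\dots,k+1$, define

$$f_j(z_{j:k})\triangleq\inf_{\mathbf v\in\mathcal Z^{j-1}}f(\mathbf v,z_{j:k}).$$

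Then $f_1=f$, $f_{k+1}$ is a finite constant, and $f_{j+1}\le f_j$. Taking the infimum over $\mathbf v$ and $a$ in $f(\mathbf v,z_j,z_{j+1:k})\le f(\mathbf v,a,z_{j+1:k})+c$ gives $f_j\le f_{j+1}+c$. Hence

$$f=f_{k+1}+\sum_{j=1}^kg_j,\qquad g_j\triangleq f_j-f_{j+1}\in[0,c],$$

and $g_j$ depends only on $z_{j:k}$.¹ Therefore

$$|\mathbb E_\mu g_j-\mathbb E_\nu g_j|=\left|\int_0^c\big(\mu_j\{g_j>t\}-\nu_j\{g_j>t\}\big)\,dt\right|\le c\,\|\mu_j-\nu_j\|_{\rm TV}.$$

Summing over $j$ proves the claim. ∎

¹ For countable $\mathcal Z$, measurability is automatic. In general, $\{f_j<t\}$ is a projection of the Borel set $\{f<t\}$. In standard Borel spaces, such projections are measurable for the completion of every Borel probability measure [8, Theorem 21.10]. So $g_j$ agrees with a Borel function outside a $(\mu_j+\nu_j)$-null set.

The concentration inequality now follows by the usual martingale argument. Write $D\triangleq\|\mathbf\Theta_n^\pi\|_\infty$.

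**Theorem 2.** *If $f:\mathcal Z^n\to\mathbb R$ is measurable and $c$-Lipschitz, then for every $t\in\mathbb R$,*

$$\mathbb E\,e^{t(f(\mathbf Z)-\mathbb Ef(\mathbf Z))}\le e^{nt^2c^2D^2/8}.$$

*Proof.* Relabel the coordinates so that $\pi$ is the identity, and let $V_i\triangleq\mathbb E[f(\mathbf Z)\mid Z_{1:i}]$. Condition on $Z_{1:i-1}=\mathbf w$. The values of $V_i$ at $Z_i=a$ and $Z_i=b$ are the means of $f(\mathbf w,\cdot)$ under the two corresponding conditional laws of $Z_{i:n}$. Their marginals on coordinates $j,\dots,n$ are within $\theta^\pi_{i,j}$ in total variation, trivially for $j=i$ and by Definition 3 for $j>i$. By Lemma 2, the two values differ by at most $c\sum_{j\ge i}\theta^\pi_{i,j}\le cD$.

So, conditionally on $Z_{1:i-1}$, the increment $V_i-V_{i-1}$ has mean zero and lies in an interval of length $cD$. This gives

$$\mathbb E\big[e^{t(V_i-V_{i-1})}\mid Z_{1:i-1}\big]\le e^{t^2c^2D^2/8}.\tag{2}$$

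(This is Hoeffding's lemma [7]. The logarithm of the left side and its derivative vanish at $t=0$. Its second derivative is the variance of a distribution on that interval, which is at most $c^2D^2/4$.) Since $f(\mathbf Z)-\mathbb Ef(\mathbf Z)=\sum_{i=1}^n(V_i-V_{i-1})$, applying Equation 2 for $i=n,\dots,1$ finishes the proof. ∎

*Proof of Theorem 1.* Put $B\triangleq M+\lambda\beta$ and $\phi(h)\triangleq\overline L(h)-L(h,\hat{\mathbf Z})$. Lemma 1 gives $|\phi|\le B$, so we may assume $B>0$. Let

$$\sigma\triangleq\frac{BD}{2\sqrt{mn}},\qquad S(h)\triangleq\frac{\phi(h)}\sigma .$$

Fix $h$ and $u\in\mathbb R$. Apply Theorem 2 to $L(h,\cdot)$, with $c=B/n$ and $t=-u/(m\sigma)$. Multiplying over the $m$ independent examples yields

$$\mathbb E\,e^{uS(h)}\le\exp\left(\frac{u^2B^2D^2}{8mn\sigma^2}\right)=e^{u^2/2}.$$

Average both sides over $u\sim\mathcal N(0,3/4)$. Since $\mathbb E_u\,e^{us}=e^{3s^2/8}$ and $\mathbb E_u\,e^{u^2/2}=(1-3/4)^{-1/2}=2$, Tonelli's theorem gives $\mathbb E\,e^{3S(h)^2/8}\le2$. Now average over $h\sim\mathbb H$ and apply Markov's inequality. With probability at least $1-\delta$,

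$$\mathbb E_{h\sim\mathbb H}\,e^{3S(h)^2/8}\le\frac2\delta.\tag{3}$$

This event does not involve a posterior. Suppose it holds, and take any $\hat{\mathbb H}$ with finite KL divergence, since otherwise there is nothing to prove. We change measure as in [2]. With $\rho\triangleq d\hat{\mathbb H}/d\mathbb H$, two uses of Jensen's inequality and then Equation 3 give

$$\frac38\big(\mathbb E_{\hat{\mathbb H}}S\big)^2-\mathrm{KL}(\hat{\mathbb H}\|\mathbb H)\ \le\ \mathbb E_{\hat{\mathbb H}}\ln\frac{e^{3S^2/8}}{\rho}\ \le\ \ln\mathbb E_{\mathbb H}\,e^{3S^2/8}\ \le\ \ln\frac2\delta .$$

Rearranging,

$$\big|\mathbb E_{\hat{\mathbb H}}\phi\big|\le\sigma\sqrt{\frac83\left(\mathrm{KL}(\hat{\mathbb H}\|\mathbb H)+\ln\frac2\delta\right)}=BD\sqrt{\frac{2\,\mathrm{KL}(\hat{\mathbb H}\|\mathbb H)+2\ln\frac2\delta}{3mn}}.$$

Because $\overline L(\hat{\mathbb H})=L(\hat{\mathbb H},\hat{\mathbf Z})+\mathbb E_{\hat{\mathbb H}}\phi$, both claims of the theorem follow. ∎
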